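# How Far Can the Inner Loop Be Compressed? Exponents 4/3 and 3/2 in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a few hyperparameters govern a large model, most of the traffic in decentralized bilevel optimization comes from the lower-level problem. The C²DFB method of Wen et al. (2024) compresses this traffic against reference points, with a stated guarantee of $\tilde O(\epsilon^{-4})$ rounds. We determine how far such compression can go under the same smoothness assumptions. For a polylogarithmic number of upper-level variables and a sufficiently large lower-level dimension $d_y$, finding an $\epsilon$-stationary point takes $\tilde\Theta(d_y\epsilon^{-4/3})$ bits with randomness and $\tilde\Theta(d_y\epsilon^{-3/2})$ bits without it. Both rates are polynomially below one bit per lower-level coordinate per step of hypergradient descent. The lower bounds apply to arbitrary protocols with unlimited local computation. In particular, deterministic compressors such as top-$k$ lose a factor of about $\epsilon^{-1/6}$ in this regime.

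## 1 Introduction

Bilevel optimization describes learning tasks in which one problem is posed on the solution of another. In hyperparameter tuning, the upper-level variable $x$ may be a short list of regularization weights, while the lower-level variable $y$ is an entire model.

Over a network, the size of $y$ becomes the main obstacle. Consider $m$ nodes that jointly solve

$$
\min_{x\in\mathbb R^{d_x}}\psi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y), \tag{1}
$$

where $f=\frac1m\sum_i f_i$, $g=\frac1m\sum_i g_i$, and only node $i$ knows $f_i$ and $g_i$. The output has just $d_x$ coordinates, yet standard methods exchange lower-level vectors in every outer iteration.

Wen et al. (2024) target this traffic. Their method, C²DFB, leaves upper-level messages uncompressed and sends compressed residuals in the inner loop. This raises the question we study: **how many bits per lower-level coordinate are necessary?** Hypergradient descent takes order $\epsilon^{-2}$ steps, so $\epsilon^{-2}$ is the natural guess. When $d_x$ is small, the answer is lower and depends on whether randomness is available.

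Our contributions are as follows.

- **Upper bounds.** For fixed $d_x$ and large $d_y$, we give a randomized protocol using $O(d_y\epsilon^{-4/3})$ bits and a deterministic one using $O(d_y\epsilon^{-3/2})$ bits (Theorem 1). They need only function values and gradients, and no bound on gradient heterogeneity.
- **Lower bounds.** Both rates are optimal up to polylogarithmic factors once $d_x$ is of order $\log^2(1/\epsilon)$. For fixed $d_x$, the exponents are optimal up to $O(d_x^{-1/2})$ (Theorem 2).
- **A separation.** Randomized compression is therefore polynomially stronger than deterministic compression, already with a constant number of hyperparameters (Corollary 1).

The upper bounds concern information and are not practical algorithms. They use a number of rounds exponential in $d_x$, and their leading terms are shown to dominate only for $d_y$ at least quasi-polynomial in $1/\epsilon$. The lower bounds do not need such a large $d_y$.

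Section 2 reviews related work and Section 3 fixes the model. Sections 4 and 5 describe and analyze the protocol. Section 6 presents the lower bounds. All proofs are in the supplementary material.

## 2 Related work

### 2.1 Decentralized bilevel optimization

Kwon et al. (2023) introduced the fully first-order penalty method on which C²DFB is built. Chen, Ma, and Zhang (2023) improved its rate to $\tilde O(\epsilon^{-2})$ and described a distributed implementation. They also obtained $\tilde O(\epsilon^{-7/4})$ under additional smoothness, which we do not assume. Under our assumptions, the best previous bound on lower-level traffic that we know is $\tilde O(d_y\epsilon^{-2})$. Zhang et al. (2026) use random subspaces in bilevel optimization to save memory.

### 2.2 Lower bounds

The bilevel lower bounds of Ji (2025) count oracle calls. The lower bounds for compressed nonconvex optimization of Huang et al. (2022) and Tyurin (2025) restrict the algorithm and the compressor. Lower bounds on bits for unrestricted protocols go back to Tsitsiklis and Luo (1987), who treated convex problems.

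Carmon et al. (2020) proved tight query bounds for stationary points in high dimension. Recent work reaches fixed dimension for Lipschitz gradients (arXiv:2612.39689; arXiv:2612.42959) and logarithmic dimension for Lipschitz Hessians (Wu et al. 2026). Our hard function shares the chain structure of Carmon et al. Like that of Wu et al., it uses registers at increasing scales. We need it to be linear in local hidden bits and robust to errors in them, so we construct it in full.

### 2.3 Borrowed tools

Our protocol adapts the following ideas:

- reference points, as in Wen et al. (2024), and reuse of derivatives (Doikov, Chayti, and Jaggi 2023);
- modular encoding and lattice quantization (Körner and Marton 1979; Davies et al. 2021);
- adjoint correction of a functional (Pierce and Giles 2000);
- trapping a stationary point (Bubeck and Mikulincer 2020; Hollender and Zampetakis 2023);
- sign sketches (Alon, Matias, and Szegedy 1999), whose size $d^{1-\Theta(1/K)}$ here parallels the classical simulation of $K$-fold Forrelation (Aaronson and Ambainis 2015; Bravyi et al. 2021).

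Our lower bounds use query-to-communication lifting (Raz and McKenzie 1999; Chattopadhyay et al. 2017, 2019). Babichenko, Dobzinski, and Nisan (2019) applied lifting to discrete local search.

## 3 Preliminary

### 3.1 Problem class

Fix $\ell>\mu>0$, $\Delta>0$, and a connected network with $m\ge2$ nodes. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on these data and may change between occurrences. Norms are Euclidean or operator norms.

**Assumption 1.**

1. Each $f_i$ is $\ell$-Lipschitz in $y$, and each $g_i$ is $\mu$-strongly convex in $y$.
2. All $f_i$ and $g_i$ have $\ell$-Lipschitz gradients and Hessians in $(x,y)$.
3. $\psi(0)-\inf\psi\le\Delta$ and $\|y^*(0)\|\le1$.

Items 1 and 2 are the assumptions of Wen et al. Item 3 normalizes the starting point. The maps

$$
J(x,y)=-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g,\qquad v(x,y)=[\nabla^2_{yy}g]^{-1}\nabla_yf
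$$

are bounded and Lipschitz, as products of bounded Lipschitz maps. Write $J(x)$ and $v(x)$ for their values at $y^*(x)$. Then $J(x)$ is the Jacobian of $y^*$, and $\nabla\psi=\nabla_xf+J^\top\nabla_yf$ is Lipschitz with a constant $L_\psi\le C$.

### 3.2 Communication model

Nodes send bits along edges and may compute anything from their own functions. Silence and timing carry no information. The cost of a protocol is the worst-case total number of bits sent.

**Definition 1.** $\mathsf D(\epsilon,d_x,d_y)$ is the least cost of a deterministic protocol in which, on every instance satisfying Assumption 1, node 1 outputs $x$ with $\|\nabla\psi(x)\|\le\epsilon$. The quantity $\mathsf R(\epsilon,d_x,d_y)$ is defined likewise, with shared randomness and success probability at least $2/3$.

This model includes finite-precision implementations of C²DFB with any compressor, as well as methods that transmit Hessian information.

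## 4 A protocol with rare inner loops

### 4.1 Reference points

**Definition 2.** A *reference point* is a tuple $(\hat x,\hat y,\hat J,\hat v)$ known to all nodes. It is *$\rho$-accurate* if

$$
\|\hat y-y^*(\hat x)\|\le\rho^2,\qquad \|\hat J-J(\hat x)\|\le\rho,\qquad \|\hat v-v(\hat x)\|\le\rho .
$$

For $\|x-\hat x\|\le\rho$, each node can form the prediction $\tilde y=\hat y+\hat J(x-\hat x)$ without communication. It satisfies

$$
\|\tilde y-y^*(x)\|\le C\rho^2. \tag{2}
$$

A Newton correction squares this error. With all derivatives taken at $(x,\tilde y)$,

$$
\psi(x)=f(x,\tilde y)-\nabla_yf^\top[\nabla^2_{yy}g]^{-1}\nabla_yg+O(\rho^4). \tag{3}
$$

The correction is a single number. Replacing it by $\hat v^\top\nabla_yg$ gives error $O(\rho^3)$. With randomness, the correction itself can be estimated in $o(d_y)$ bits. To do so, we run an inner loop so heavily sketched that its iterates are inaccurate in norm but accurate in any one fixed direction.

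### 4.2 Algorithm design

A *probe* estimates $\psi(x)-f(0,0)$ to within $O(\rho^p)$, where $p=3$ in the deterministic protocol and $p=4$ in the randomized one. A *refresh* computes a new reference point. Only refreshes have cost linear in $d_y$. The constant $C_1$ below is specified in Appendix B.2.

> **Algorithm 1**
>
> Set $\rho=(\epsilon/(16C_1))^{1/(p-1)}$ and compute a $\rho$-accurate reference point at $\hat x=0$. Then repeat:
>
> 1. Probe $\hat x$ and every point of a $\rho^p$-net of the ball of radius $\rho$ around $\hat x$. Call the estimates $\hat\psi$.
> 2. If a net point $x$ has $\hat\psi(x)\le\hat\psi(\hat x)-\epsilon\rho/2+4C_1\rho^p$, *move*: refresh at $x$, which becomes the new $\hat x$.
> 3. Otherwise, if $\rho\le\epsilon/L_\psi$, output $\hat x$.
> 4. Otherwise, refresh at $\hat x$ and halve $\rho$.

## 5 Convergence analysis

The first lemma needs a bound only on the mean of the local vectors. This is why heterogeneity plays no role.

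**Lemma 1 (Averaging).** Suppose node $i$ holds $\xi_i\in\mathbb R^d$, and all nodes know $B\ge\delta>0$. With $Cd\log(2B/\delta)$ bits and no randomness, they can agree on a vector that is within $\delta$ of the mean $\bar\xi$ whenever $\|\bar\xi\|\le B$.

**Lemma 2 (Refresh).** Let $\rho\le c$. Given a $\rho$-accurate reference point and $\|x-\hat x\|\le\rho$, the nodes can deterministically compute a $(\rho/2)$-accurate reference point at $x$ with $Cd_yd_x\log(2d_x)$ bits. Computing one at $0$ from scratch costs at most $C\log^2(1/\rho)$ times as much.

**Lemma 3 (Probe).** Let $\rho\le c$. Suppose the reference point is $\rho$-accurate, $\psi(\hat x)\le\psi(0)$, and $\|x-\hat x\|\le\rho$. For a constant $C_0$, the nodes can estimate $\psi(x)-f(0,0)$

- (a) to within $C_0\rho^3$, deterministically, with $C\log(1/\rho)$ bits;
- (b) to within $C_0\rho^4$, with failure probability at most $\eta\in(0,1)$, with $\rho^{-C}\eta^{-2}d_y^{\,1-c/\log(1/\rho)}$ bits.

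**Lemma 4 (Outer loop).** Let $\epsilon\le c$. If every probe has error at most $C_0\rho^p$, then Algorithm 1 maintains $\psi(\hat x)\le\psi(0)$ and outputs an $\epsilon$-stationary point within $C\epsilon^{-p/(p-1)}$ iterations.

**Theorem 1.** For $\epsilon\le c$ and all $d_x,d_y\ge1$,

$$
\begin{aligned}
\mathsf R(\epsilon,d_x,d_y)&\le Cd_x\log(2d_x)\,d_y\,\epsilon^{-4/3}+\epsilon^{-Cd_x}d_y^{\,1-c/\log(1/\epsilon)},\\
\mathsf D(\epsilon,d_x,d_y)&\le Cd_x\log(2d_x)\,d_y\,\epsilon^{-3/2}+\epsilon^{-Cd_x}.
\end{aligned}
$$

## 6 Lower bounds

**Theorem 2.** There is a constant $C$ with the following property. Let $\epsilon\le1/C$, $d_x\ge C$, and

$$
\Gamma=\big(\epsilon^{-1/\sqrt{d_x}}\log(1/\epsilon)\big)^C .
$$

Then for every $d_y\ge\Gamma$,

$$
\mathsf R(\epsilon,d_x,d_y)\ge\frac{d_y\,\epsilon^{-4/3}}{\Gamma},\qquad
\mathsf D(\epsilon,d_x,d_y)\ge\frac{d_y\,\epsilon^{-3/2}}{\Gamma}.
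$$

This holds even if all $f_i$ equal one public function that is linear in $y$.

The proof turns the two probe errors into hiding places. In a region of width $w$, one node can displace $y^*$ by about $w^2$ in a secret direction. A second node can test this displacement in two ways. An arbitrary table lookup can change $\psi$ by about $w^4$, and is hard for all protocols. A linear test can change $\psi$ by about $w^3$, and is hard for deterministic protocols. We assemble these changes into a function whose stationary points lie at the end of a long hidden chain.

Combining the two theorems gives the following.

**Corollary 1.** Suppose $\epsilon\le c$ and $\log d_y\ge Cd_x\log^2(1/\epsilon)$.

1. If $\log^2(1/\epsilon)\le d_x\le\operatorname{polylog}(1/\epsilon)$, then, up to factors polylogarithmic in $1/\epsilon$,
$$
\mathsf R=\tilde\Theta(d_y\epsilon^{-4/3}),\qquad \mathsf D=\tilde\Theta(d_y\epsilon^{-3/2}).
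$$
2. If $d_x\ge C$ is fixed and $\epsilon$ is small enough, then $\mathsf D/\mathsf R\ge\epsilon^{-1/6+C/\sqrt{d_x}}$.

## 7 Conclusion

With few upper-level variables and a large lower level, inner-loop traffic can be reduced to about $\epsilon^{-4/3}$ bits per coordinate and no further. Without randomness the limit is $\epsilon^{-3/2}$. We have not optimized the dependence on the condition number or the network. The exact exponents for each fixed $d_x$ remain open, as does the complexity when $d_y$ is only polynomial in $1/\epsilon$.

# Supplementary Material

## A Notations

We write $[n]=\{1,\dots,n\}$, $D^i$ for the $i$-th derivative, and $d_H$ for Hamming distance. The density of a subset of a finite set is its relative size. Appendices B.1–B.3 prove Theorem 1. Appendices B.4–B.5 prove Theorem 2 and use their own local symbols.

## B Proofs

### B.1 Lemmas for the inner loop

**Proof of Lemma 1.** Node $i$ rounds $\sqrt d\,\xi_i/\delta$ to the nearest $k_i\in\mathbb Z^d$. For $k=\sum_ik_i$, the vector $\delta k/(m\sqrt d)$ is within $\delta/2$ of $\bar\xi$. If $\|\bar\xi\|\le B$, then $k$ lies in the set $Z$ of integer points of norm at most $2m\sqrt d\,B/\delta$. Comparing volumes gives $|Z|\le(CB/\delta)^d$.

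Choose a prime $q\in(|Z|^2,2|Z|^2]$. Coordinates of points of $Z$ differ by less than $|Z|$, so the points remain distinct modulo $q$. A random linear map $\mathbb Z^d\to\mathbb F_q$ identifies a given pair with probability $1/q$. Hence some such map is injective on $Z$, and we fix it in advance. The nodes add the images of the $k_i$ along a spanning tree, broadcast the sum, and decode $k$. ∎

Below, each local Hessian-vector product can be replaced by a finite difference of gradients with arbitrarily small error. Applying Lemma 1 with $2B$ and $\delta/2$ absorbs this error.

**Proof of Lemma 2.** Start from $\tilde y$ and iterate $y\leftarrow y-\ell^{-1}\nabla_yg(x,y)$. Compute each gradient by Lemma 1 with $\delta=\mu\rho^2/8$. The exact map contracts by $1-\mu/\ell$. By (2), the error after $j$ steps is therefore at most

$$
(1-\mu/\ell)^jC\rho^2+\rho^2/8.
$$

So $B=C\rho^2$ is valid throughout, and each step costs $Cd_y$ bits. After $C$ steps we have $y'$ with $\|y'-y^*(x)\|\le\rho^2/4$.

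Now take all derivatives at $(x,y')$ and put $H=\nabla^2_{yy}g$. Starting from $\hat J$ and $\hat v$, iterate

$$
J\leftarrow J-\ell^{-1}(HJ+\nabla^2_{yx}g),\qquad v\leftarrow v-\ell^{-1}(Hv-\nabla_yf).
$$

These maps also contract by $1-\mu/\ell$. Their fixed points are within $C\rho^2\le\rho/4$ of $J(x)$ and $v(x)$, and the initial errors are at most $C\rho$.

Average each of the $d_x+1$ residual columns with $B=C\rho$ and $\delta=\mu\rho/(8\sqrt{d_x})$. Each residual then has error at most $\mu\rho/8$ in operator norm. After $C$ steps, both iterates are within $\rho/4$ of their fixed points.

To initialize at $x=0$, start all three iterations from zero. The initial errors are at most $C$, so $C\log(1/\rho)$ steps with $B=C$ suffice. ∎

**Proof of Lemma 3.** Let $a=\nabla_yf$, $b=\nabla_yg$ and $H=\nabla^2_{yy}g$, all at $(x,\tilde y)$. Let $e=y^*(x)-\tilde y$. By (2) and Taylor's theorem,

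$$
\psi(x)=f(x,\tilde y)+a^\top e+O(\rho^4),\qquad 0=b+He+O(\rho^4).
$$

Since $\|a\|\le\ell$, this proves (3). It also gives $\|b\|\le C\rho^2$.

The hypothesis $\psi(\hat x)\le\psi(0)$ implies $\|\nabla\psi(\hat x)\|\le\sqrt{2L_\psi\Delta}$. So $\psi$ is $G$-Lipschitz on the unit ball around $\hat x$, where

$$
G=\sqrt{2L_\psi\Delta}+L_\psi.
$$

Hence $|\psi(x)-\psi(0)|\le C$, and so $|f(x,\tilde y)-f(0,0)|\le C$. Lemma 1 computes the latter difference to within $\rho^4$ using $C\log(1/\rho)$ bits. It remains to estimate $a^\top H^{-1}b$.

*(a)* We have $\|H^{-1}a-\hat v\|\le C\rho$. Therefore $a^\top H^{-1}b=\hat v^\top b+O(\rho^3)$. The number $\hat v^\top b$ is a bounded mean of local scalars, so Lemma 1 applies.

*(b)* Write $d=d_y$ and $M=I-H/\ell$, so that $\|M\|\le1-\mu/\ell$. For $K=\lceil C\log(1/\rho)\rceil$,

$$
a^\top H^{-1}b=\ell^{-1}\sum_{k<K}a^\top M^kb+O(\rho^4).
$$

Let $s=\lceil d^{1-1/(2K)}\rceil$. Draw shared independent matrices $S_0,\dots,S_{K-1}$ uniformly from $\{\pm s^{-1/2}\}^{s\times d}$. Put

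$$
\Pi_k=S_k^\top S_k,\qquad w_0=\Pi_0b,\qquad w_k=\Pi_kMw_{k-1}.
$$

The estimator is $\ell^{-1}\sum_{k<K}a^\top w_k$.

*Accuracy.* We have $\mathbb E\Pi_k=I$. For fixed $u$ and $w$,

$$
\operatorname{Var}(u^\top\Pi_kw)=\frac1s\sum_{i<j}(u_iw_j+u_jw_i)^2\le\frac2s\|u\|^2\|w\|^2 .
$$

Summing over coordinate vectors $u$ gives $\mathbb E\|\Pi_kw\|^2\le\omega\|w\|^2$, where $\omega=1+2d/s\le3d^{1/(2K)}$.

For fixed $k<K$, the sequence $(a^\top M^{k-j}w_j)_{j\le k}$ is a martingale with mean $a^\top M^kb$. Adding the variances of its increments gives

$$
\operatorname{Var}(a^\top w_k)\le\frac2s\|a\|^2\|b\|^2\sum_{j=0}^k\omega^j\le\frac{C\omega^K}{d}\le\frac{C3^K}{\sqrt d}.
$$

The estimator thus has variance at most $CK^23^K/\sqrt d$. This is at most $\eta\rho^8$ once $d\ge d_0:=\rho^{-C}\eta^{-2}$, and Chebyshev's inequality gives the claimed accuracy. If $d<d_0$, use $S_k=I$ and $s=d$ instead.

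*Cost.* The nodes compute in turn

$$
c_0=S_0b,\qquad c_k=S_kMS_{k-1}^\top c_{k-1}.
$$

Each is a mean of local vectors in $\mathbb R^s$, and $w_k=S_k^\top c_k$. They then compute the estimator as a mean of local scalars.

Since $\|S_k\|\le\sqrt d$, all these quantities have norm at most $CKd^K$. An error of $\delta$ in each changes the result by at most $CK^2d^K\delta$. Taking $\delta=\rho^4/(K^2d^K)$, Lemma 1 gives total cost $CsK^2\log(2d/\rho)$. Finally, $\log(2d)\le CKd^{1/(4K)}$. In both cases the cost is therefore at most $\rho^{-C}\eta^{-2}d^{1-1/(4K)}$. ∎

### B.2 Lemma for the outer loop

**Proof of Lemma 4.** Set $C_1=2C_0+G$. Throughout the run, $16C_1\rho^p\le\epsilon\rho$. A move therefore decreases $\psi$ by at least

$$
\epsilon\rho/2-5C_1\rho^p\ge3\epsilon\rho/16. \tag{4}
$$

In particular, $\psi(\hat x)\le\psi(0)$ always holds. If an iteration makes no move, the probe errors and the $G$-Lipschitz bound give

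$$
\min_{\|x-\hat x\|\le\rho}\psi(x)\ge\psi(\hat x)-\epsilon\rho/2+3C_1\rho^p. \tag{5}
$$

Suppose the radius is then halved and two moves follow at radius $\rho/2$. They stay inside the ball in (5). By (4), they decrease $\psi$ by at least $\epsilon\rho/2-10\cdot2^{-p}C_1\rho^p$. This contradicts (5), because $p\ge3$.

Hence each radius after the first accounts for at most two iterations, and there are $O(\log(1/\epsilon))$ such radii. By (4), the first radius accounts for at most $1+16\Delta/(3\epsilon\rho)\le C\epsilon^{-p/(p-1)}$ iterations.

At termination, apply (5) to a step of length $\rho$ along $-\nabla\psi(\hat x)$. Smoothness gives $\|\nabla\psi(\hat x)\|\le\epsilon/2+L_\psi\rho/2\le\epsilon$. ∎

### B.3 Proof of Theorem 1

Stop Algorithm 1 if it exceeds the iteration bound of Lemma 4. By Lemma 2, initialization and refreshes cost at most $Cd_x\log(2d_x)d_y\epsilon^{-p/(p-1)}$ bits.

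All radii are at least $c\epsilon$, and each net can be chosen with at most $(3\rho^{1-p})^{d_x}$ points. So there are at most $Q=\epsilon^{-Cd_x}$ probes. For $p=3$, apply Lemma 3(a). For $p=4$, apply Lemma 3(b) with $\eta=1/(3Q)$ and fresh randomness for each probe, and take a union bound. ∎

### B.4 Lemmas for the lower bounds

Fix $p\in\{3,4\}$ and integers $n\ge2$, $L\ge1$. **The symbol $P$ denotes a quantity $(nL)^C$, where the constant $C$ may change between occurrences.**

The hard function has a time variable and a few vector registers. Placing a secret key in a register lowers the function and reveals the next key. The reward earned by a key is later handed to another key, which frees the register for reuse.

**Levels.** Let $\Lambda_0=(0)$. Let $\Lambda_j$ be the list consisting of $j$, then $n$ copies of $\Lambda_{j-1}$, then $j$. Write $\Lambda_L=(j_1,\dots,j_T)$ and put

$$
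\alpha_t=n^{j_t-L},\qquad w_t=\alpha_t^{1/p}.
$$

By induction, $n^L\le T\le3n^L$ and $|j_{t+1}-j_t|\le1$. The weights $\alpha_t$ in a copy of $\Lambda_j$ sum to $(2j+1)n^{j-L}$.

For $t<T$, let $\pi(t)$ be the first $s>t$ with $j_s\ge j_t$. Then $j_{\pi(t)}\in\{j_t,j_t+1\}$. Put $\pi(T)=\infty$ and define

$$
W_t=2\alpha_t+\sum_{s:\,\pi(s)=t}W_s .
$$

Thus $W_t/2$ is the total weight of the indices whose $\pi$-orbit contains $t$. These indices lie in an interval on which all levels are at most $j_t$. Such an interval is contained in at most $n$ copies of $\Lambda_{j_t}$. Hence $W_t\le P\alpha_t$.

**Registers and keys.** Let $I_t=[t-3,\pi(t)+3]$ and $k=L+6$. Give each level eight registers, each a variable in $\mathbb R^k$, and assign them cyclically to the indices of that level.

If $t_1<t_2<\cdots$ are the indices of one level, then $\pi(t_i)\le t_{i+1}$. So indices that share a register have disjoint intervals $I_t$. Write $u^{(r)}$ for register $r$, and $\alpha^{(r)},w^{(r)}$ for the values of $\alpha_t,w_t$ at its level. Write $u_t$ for the register assigned to $t$.

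The keys are $v_1,\dots,v_T\in[n]^k$, where $v_1=(1,\dots,1)$ is public.

**The function.** Fix the following smooth functions on $\mathbb R$:

- $\chi$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\chi'>0$ in between.
- $\gamma$ takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes outside $[-1,2]$.
- $V$ is convex, vanishes on $(-\infty,0]$, and has $V'=1$ on $[1/2,\infty)$.

Put $\chi_t(\tau)=\chi(\tau-t)$, $\chi_\infty=0$, $\gamma_t(\tau)=\gamma(\tau-t)$, and $V_b(s)=V(1-s)+V(s-b)$. Also put

$$
\phi(u)=(1-16\|u\|^2)_+^4,\qquad q(s)=\frac1{1+s^2},
$$

$$
h_t=\phi(u_t-v_t),\qquad Q_t=\sum_{i=1}^kq(u_{t,i}-v_{t,i}).
$$

The first three derivatives of $\phi$ are bounded independently of the dimension. With $h_0=\alpha_0=1$, $Q_0=0$, and a parameter $\nu\in(0,1/2)$, define

$$
\begin{aligned}
F(\tau,u)={}&V_T(\tau)+\sum_{r,i}\alpha^{(r)}V_n(u^{(r)}_i)
+\sum_{t=1}^T\big[\alpha_t\chi_t-W_t(\chi_t-\chi_{\pi(t)})h_t\big]\\
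&-\nu\sum_{t=0}^{T-1}\alpha_t\gamma_t\,(h_tQ_{t+1}+h_{t+1}Q_t).
\end{aligned} \tag{6}
$$

**Hidden bits.** To each *cell* $(t,v)\in[T]\times[n]^k$, attach the following bits, each with a public function called its *feature*:

- the bit $[v_t=v]$, with feature $-W_t(\chi_t-\chi_{\pi(t)})\phi(u_t-v)$;
- for $s=t\pm1\in[T]$, $i\in[k]$ and $j\in[n]$, the bit $[v_t=v,\ v_{s,i}=j]$, with feature $-\nu\alpha_{t'}\gamma_{t'}\phi(u_t-v)q(u_{s,i}-j)$, where $t'=\min(s,t)$.

List the bits as $z_1,\dots,z_M$ and the features as $\varphi_1,\dots,\varphi_M$. Then $\log M\le P$ and

$$
F=F_0+\sum_\iota z_\iota\varphi_\iota,
$$

where $F_0$ is public.

The *color* of a feature consists of the register of $t$ and its type, which is either the first kind or a triple $(s-t,i,j)$. There are at most $P$ colors.

For each feature, choose a smooth cutoff $\zeta_\iota$ as a product of two factors with bounded derivatives. The first is a function of $\tau$ that equals $1$ on $[t-2,\pi(t)+2]$ and vanishes outside $I_t$. The second is a radial function of $u_t-v$ that equals $1$ up to radius $1/4$ and vanishes beyond $1/3$. Then $\zeta_\iota=1$ on the support of $\varphi_\iota$, and cutoffs of one color have disjoint supports. In particular, at most $P$ features are active at any point.

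**Scaling.** Let $w(\tau)=1$ outside $[1,T]$. On $[t,t+1]\subseteq[1,T]$, let

$$
w(\tau)=w_t+(w_{t+1}-w_t)\chi(2(\tau-t)-1).
$$

Put $\alpha(\tau)=w(\tau)^p$. The upper-level variable is $x=(x_0,(x^{(r)})_r)$, of dimension $1+8(L+1)k$. It determines $(\tau,u)$ through

$$
\frac{d\tau}{dx_0}=\frac1{w(\tau)},\qquad \tau(0)=0,\qquad u^{(r)}=\frac{x^{(r)}}{w^{(r)}}.
$$

Since $|w'|,|w''|\le Pw$, we have $|d^i\tau/dx_0^i|\le Pw(\tau)^{-i}$ for $i=1,2,3$.

The features and cutoffs of a cell $(t,v)$ vary with $\tau$ only within distance $3$ of $t$ or $\pi(t)$. There $w(\tau)/w_t\in[1/P,P]$. As functions of $x$, they therefore satisfy

$$
\|D^i\varphi_\iota\|\le Pw_t^{p-i},\qquad \|D^i\zeta_\iota\|\le Pw_t^{-i}\qquad(0\le i\le3). \tag{7}
$$

Likewise $\|D^iF_0\|\le P$ for $1\le i\le3$, because $p\ge3$.

**Lemma 5.** There are $\nu,\delta\in[1/P,1/4]$ such that the following holds for all keys and all $\tilde z\in\mathbb R^M$ with $\|\tilde z-z\|_\infty\le\delta$. The function $\tilde F=F_0+\sum_\iota\tilde z_\iota\varphi_\iota$ satisfies $\tilde F(0)-\inf\tilde F\le P$, and

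$$
\|\nabla_x\tilde F(x)\|\le\delta n^{-L(p-1)/p}\quad\Longrightarrow\quad\|u_T-v_T\|<1/4 .
$$

*Proof.* In this proof, $P$ does not depend on $\nu$ or $\delta$. The terms involving $V$ are nonnegative and total at most $P$ at the origin. The sum of the other terms is bounded by $P$ everywhere. This proves the first claim.

*Step 1: removing the errors.* All weights are at least $n^{-L}$. The gradient hypothesis thus gives $|\partial_\tau\tilde F|\le\delta\alpha(\tau)$ and $\|\nabla_{u^{(r)}}\tilde F\|\le\delta\alpha^{(r)}$.

In the variables $(\tau,u)$, a feature of cell $(t,v)$ has gradient at most $P\alpha_t$. If it depends on register $r$, then $\alpha_t\le n\alpha^{(r)}$. If its $\tau$-derivative is nonzero, then $\alpha_t\le P\alpha(\tau)$. At most $P$ features are active, so

$$
|\partial_\tau F|\le P\delta\,\alpha(\tau),\qquad \|\nabla_{u^{(r)}}F\|\le P\delta\,\alpha^{(r)}. \tag{8}
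$$

*Step 2: consecutive keys are held together.* Suppose $\tau\in[t,t+1]$ with $0\le t<T$. At this time no other key uses the register $u_{t+1}$. In every term of (6), the derivative in $u_{t+1,i}$ is zero or has the sign of $u_{t+1,i}-v_{t+1,i}$. So these derivatives do not cancel, and (8) bounds each term separately.

For small $\delta$, the $V_n$ terms force $u_{t+1}\in[0,n+1]^k$. On this box,

$$
\|\nabla Q_{t+1}\|\ge\|u_{t+1}-v_{t+1}\|/P\ge(1-h_{t+1})/P.
$$

Since $\gamma_t(\tau)=1$, we obtain $h_t(1-h_{t+1})\le P\delta/\nu$. The same argument for $u_t$ gives $h_{t+1}(1-h_t)\le P\delta/\nu$; for $t=0$ this is trivial.

Take $\delta$ so small that both bounds are at most $\nu/2$. Considering whether one of $h_t,h_{t+1}$ is at least $1/2$, we conclude that

$$
h_t,h_{t+1}\le\nu\qquad\text{or}\qquad h_t,h_{t+1}\ge1-\nu. \tag{9}
$$

*Step 3: the time derivative.* Differentiating (6) gives

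$$
\partial_\tau F=V_T'(\tau)+\sum_{s=1}^T\chi_s'(\tau)R_s+\mathrm{err},
\qquad R_s=\alpha_s-W_sh_s+\sum_{s':\,\pi(s')=s}W_{s'}h_{s'},
$$

where $|\mathrm{err}|\le P\nu\alpha(\tau)$. Choose $\nu$ so that $\nu W_s\le\alpha_s/2$ for all $s$. By the definition of $W_s$,

$$
h_s\le\nu\ \Rightarrow\ R_s\ge\alpha_s/2,\qquad h_s\ge1-\nu\ \Rightarrow\ R_s\le-\alpha_s/2 .
$$

Only indices with $|s-\tau|<1$ contribute. Moreover, for every $\tau$,

$$
|V_T'(\tau)|+\sum_s\alpha_s\chi_s'(\tau)\ge\alpha(\tau)/P.
$$

In each of the following cases, $V_T'$ and all contributing $R_s$ have a common sign, with $|R_s|\ge\alpha_s/2$:

- $\tau\le0$, where only $V_T'$ contributes;
- $0\le\tau\le1$, where $V_T'\le0$, and $h_0=1$ gives $h_1\ge1-\nu$ by (9);
- $1\le\tau\le T$, where $V_T'=0$ and (9) applies;
- $\tau>T$ and $h_T=0$, where $V_T'\ge0$.

In these cases $|\partial_\tau F|\ge(1/P-P\nu)\alpha(\tau)$. Choosing first $\nu$ and then $\delta$ as sufficiently small inverse powers of $nL$ contradicts (8). Hence $h_T>0$, which means $\|u_T-v_T\|<1/4$. ∎

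**Lemma 6.** Let $v_2,\dots,v_T$ be independent and uniform. A decision tree that reads at most $T-2$ bits of $z$ outputs $v_T$ with probability at most $1/20$.

*Proof.* Consider a modified run. If the $j$-th query concerns a cell $(t,v)$ with $t\le j$, answer truthfully. Otherwise answer $0$.

The $j$-th answer depends only on $v_1,\dots,v_{j+1}$, so the $j$-th query depends only on $v_1,\dots,v_j$. Its answer can be false only if $t>j$ and $v=v_t$, which has probability at most $n^{-k}$. The output of the modified run is independent of $v_T$. The true run therefore succeeds with probability at most $Tn^{-k}\le3/64$. ∎

We now split each hidden bit between Alice and Bob, using a gadget $\mathcal G$ on $\{0,1\}^N\times\{0,1\}^N$:

- For $p=4$, $\mathcal G(a,b)$ is the inner product modulo $2$.
- For $p=3$, $\mathcal G(a,b)=1$ if $d_H(a,b)\le\delta N$, and $\mathcal G(a,b)=0$ if $d_H(a,b)\ge(1-\delta)N$. Otherwise it is undefined.

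In the *key problem*, Alice has $(a_\iota)_{\iota\le M}$ and Bob has $(b_\iota)_{\iota\le M}$. They are promised that the bits $z_\iota=\mathcal G(a_\iota,b_\iota)$ are defined and encode a sequence of keys. They must find $v_T$.

**Lemma 7.** If $N\ge P$ and $T\ge C$, the key problem requires $NT/P$ bits. This holds for randomized protocols when $p=4$ and for deterministic protocols when $p=3$.

*Proof for $p=4$.* We use Theorem 1.2 of Chattopadhyay et al. (2019). For the inner-product gadget, whose discrepancy is at most $2^{-N/2}$, it states the following. Let $S$ be any search problem on $M$ bits, and let $N\ge C\log M$. Then the public-coin communication complexity of $S\circ\mathcal G^M$ with error $1/3$ is $\Omega((q^*-O(1))N)$. Here $q^*$ is the randomized query complexity of $S$ with error $1/3+2^{-N/16}$.

Let $S$ require the output $v_T$ on encodings of keys, and allow any output on other strings. Lemma 6 gives $q^*\ge T-1$.

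*Proof for $p=3$.* We follow the simulation of Raz and McKenzie (1999) and Chattopadhyay et al. (2017). We include the argument because our outer problem has a promise and our gap is wider than theirs.

Put $h=\delta^2N/8$ and $\vartheta=4M2^{-h}$. Let $U$ be the Hamming ball of radius $\delta N/2$ around a uniform point $a$. The bounded differences inequality (McDiarmid 1989), applied to both tails of $d_H(a,Z)$, gives

$$
\Pr[a\in Z]\cdot\Pr[d_H(a,Z)\ge s]\le e^{-s^2/N}
$$

for every nonempty set $Z$. So $U$ misses a given set of density at least $2^{-h}$ with probability at most $2^he^{-2h}<1/4$. The same holds for the antipodal ball $\bar U$. The gadget equals $1$ on $U\times U$ and $0$ on $U\times\bar U$.

Given a protocol of cost $\mathcal C$, we build a decision tree. It maintains the set $I$ of unqueried indices and a nonempty rectangle $X\times Y$ of inputs. All inputs in the rectangle reach the current protocol node and agree with the queried bits.

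Let $X_I,Y_I$ be the projections to $I$. A *line* of a projection in direction $\iota$ is a maximal nonempty subset whose points agree outside $\iota$. Its density is its size divided by $2^N$. We maintain the invariant that every line has density at least $2^{-h}$. Initially $X$ and $Y$ contain all inputs. There are two kinds of steps.

1. *In some direction $\iota$, the lines of $X_I$ or of $Y_I$ have average density below $\vartheta$.* Query $z_\iota$. By Markov's inequality, one of the rectangles above with value $z_\iota$ meets at least half of the direction-$\iota$ lines on each side. Restrict coordinate $\iota$ to this rectangle and remove $\iota$ from $I$. A line in another direction through a surviving point survives entirely, so the invariant holds. The product of the densities of the two projections is multiplied by at least $1/(4\vartheta)$.

2. *Otherwise.* Suppose Alice speaks next; the case of Bob is symmetric. Follow a bit that retains at least half of $X_I$. Then repeatedly delete lines of density below $2^{-h}$, together with their preimages. Each direction had at most $|X_I|/(\vartheta2^N)$ lines. So at most $M2^{-h}|X_I|/\vartheta=|X_I|/4$ points are deleted. The product of densities is multiplied by at least $1/4$.

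The product starts at $1$ and never exceeds $1$. The number of queries is therefore at most

$$
\frac{2\mathcal C}{h-\log_2(16M)}\le\frac{4\mathcal C}{h}.
$$

At a leaf, output its label. To see that it is correct, apply the restriction of step 1 to every remaining index, using the true bit $z_\iota$. This needs only the invariant, and it leaves a nonempty rectangle. So the leaf contains an input whose gadget values are $z$, and its label is $v_T$. Lemma 6 now gives $4\mathcal C/h\ge T-1$. ∎

It remains to realize $\tilde F$ as a hyper-objective.

**Lemma 8.** Suppose $d_x\ge1+8(L+1)k$ and $d_y\ge P$. There are $N\ge d_y/P$ and $\lambda\ge1/P$ such that every input of the key problem defines an instance of (1) with these properties:

- Assumption 1 holds.
- $g_1$ depends only on Alice's input, $g_2$ only on Bob's, and all other functions are public.
- $\psi=\lambda^5\tilde F$ for some $\tilde z$ with $\|\tilde z-z\|_\infty\le\delta$.

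*Proof.* Reserve one block $(\xi,o)\in\mathbb R^N\times\mathbb R$ of $y$ for each color, with $N$ as large as possible. Extra coordinates of $x$ are ignored. Until $\lambda\in(0,1)$ is chosen, $P$ does not depend on it.

For $s>0$, define $\sigma_s(\xi)=\gamma(\|\xi\|^2/s^2)\,\xi$ in any dimension. This map is the identity on the ball of radius $s$, and $\|D^i\sigma_s\|\le Cs^{1-i}$ for $0\le i\le3$.

Fix a color. Its features have a common scale $w=w_t\le1$. Put $e=w^{p-2}\le w$. We encode Alice's strings as vectors $E(a)$ in the unit ball of $\mathbb R^N$, and Bob's strings as functions $\beta_b$.

- For $p=4$, choose $2^N$ points $E(a)$ at pairwise distances greater than $1/2$. They exist because a maximal such set covers the unit ball by balls of radius $1/2$. Put
$$
\beta_b(\xi)=\sum_a\mathcal G(a,b)\,\phi\!\left(\frac{\xi}{\lambda w^2}-E(a)\right).
$$
The summands have disjoint supports.
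- For $p=3$, put $E(a)=N^{-1/2}((-1)^{a_j})_{j\le N}$ and
$$
\beta_b(\xi)=\frac12+\frac{\langle E(b),\sigma_w(\xi)\rangle}{2\lambda w^2}.
$$
Then $\beta_b(\lambda w^2E(a))=1-d_H(a,b)/N$.

In both cases, $\tilde z_\iota:=\beta_{b_\iota}(\lambda w^2E(a_\iota))$ is within $\delta$ of $z_\iota$, and

$$
\|D^i\beta_b\|\le C\lambda^{-3}w^{-p}e^{2-i}\qquad(0\le i\le3). \tag{10}
$$

Summing over the features of this color, define

$$
A(x)=\lambda w^2\sum_\iota\zeta_\iota(x)E(a_\iota),\qquad
B(x,\xi)=\lambda^4\sum_\iota\varphi_\iota(x)\beta_{b_\iota}(\xi).
$$

The supports are disjoint. So (7), (10) and $e\le w$ give

$$
\|D^iA\|\le\lambda Pw^{2-i},\qquad \|D^iB\|\le\lambda Pe^{2-i}\qquad(0\le i\le3). \tag{11}
$$

Now sum over all colors, each with its own block and scale:

$$
G_1=-\sum\langle\sigma_w(\xi),A(x)\rangle,\qquad
G_2=\sum\Big[\tfrac12B(x,\xi)^2-\sigma_e(o)B(x,\xi)\Big].
$$

By (11) and the product rule, the $i$-th derivative of each summand is at most $\lambda Pw^{3-i}$ or $\lambda Pe^{3-i}$. Hence the first three derivatives of $G_1$ and $G_2$ are bounded by $\lambda P$ everywhere.

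Let $G_i=0$ for $i>2$, and set

$$
g_i=\frac{\mu+\ell}{2}\Big(\tfrac12\|y\|^2+mG_i\Big),\qquad
f_i=\lambda^5F_0(x)+\lambda\sum_{\text{colors}}o .
$$

Take $\lambda$ to be a sufficiently small inverse power of $nL$. Then items 1 and 2 of Assumption 1 hold, and $\|A\|<w$ and $|B|<e$ everywhere.

Consider the point with $\xi=A(x)$ and $o=B(x,A(x))$ in each block, and with unused coordinates zero. Near it, the maps $\sigma$ in $G_1$ and $G_2$ are identities. Up to the factor $(\mu+\ell)/2$, the partial derivatives of $g$ there are

$$
\xi-A+(B-o)\nabla_\xi B=0,\qquad o-B=0 .
$$

By strong convexity, this point is $y^*(x)$.

On the support of $\varphi_\iota$ we have $A(x)=\lambda w^2E(a_\iota)$. So $o=\lambda^4\sum_\iota\tilde z_\iota\varphi_\iota(x)$ in each block, and $\psi=\lambda^5\tilde F$. Item 3 of Assumption 1 follows from Lemma 5 and (11) for small $\lambda$. ∎

### B.5 Proof of Theorem 2

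Take $p=4$ for randomized protocols and $p=3$ for deterministic ones. By Lemmas 5 and 8, there is a constant $C_2$ such that, if

$$
n^{L(p-1)/p}(nL)^{C_2}\le1/\epsilon, \tag{12}
$$

then rounding $u_T$ at any $\epsilon$-stationary point of $\psi$ gives $v_T$.

Choose $n=\lceil\epsilon^{-20/\sqrt{d_x}}\rceil\ge2$, and let $L$ be the largest integer satisfying (12). For $d_x\ge C$ and $\epsilon\le1/C$, we have $L\ge1$. From (12),

$$
L\le\frac{3\log(1/\epsilon)}{2\log n}\le\min\Big\{\frac{3\sqrt{d_x}}{40},\ 3\log(1/\epsilon)\Big\}.
$$

Thus $1+8(L+1)(L+6)\le113L^2\le d_x$, so the construction fits in $\mathbb R^{d_x}$. Also, every $P$ is at most a constant power of $\epsilon^{-1/\sqrt{d_x}}\log(1/\epsilon)$. By the maximality of $L$,

$$
T\ge n^L\ge\epsilon^{-p/(p-1)}/P .
$$

If the constant in the theorem is large enough and $d_y\ge\Gamma$, the size conditions of Lemmas 7 and 8 therefore hold.

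Given a protocol for (1), Alice simulates node 1 and Bob simulates all other nodes on the instance of Lemma 8. Alice rounds the output and announces $v_T$, using $k\lceil\log_2n\rceil\le P$ further bits. This solves the key problem. By Lemma 7, the original protocol costs at least

$$
\frac{NT}{P}-P\ \ge\ \frac{d_y\,\epsilon^{-p/(p-1)}}{\Gamma}.
$$

The exponent $p/(p-1)$ equals $4/3$ for $p=4$ and $3/2$ for $p=3$. ∎
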